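\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithmic,algorithm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{The Price of Many Resources: Tight Limits of\\ Link-wise Byzantine Defenses in Decentralized\\ Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the damage caused by Byzantine agents grows with the number $D$ of resources, when constraint violation is measured in the norm that bounds one agent's demand. We consider link-wise defenses, in which each agent accumulates a linear encoding of its demand in an $M$-dimensional dual state, and filters its difference to each neighbor through one fixed odd map. The problems are convex, with bounded demands and a known bound on the optimal price. Let the honest network have spectral gap $1-\kappa$, and let each honest agent put weight at most $\delta\le c(1-\kappa)/\log(2D)$ on attackers, where $c$ is an absolute constant. For every norm, a defense with $M=D$ then reaches dual consensus, and its averaged allocation has asymptotic violation $O(\delta\log(2D)/(1-\kappa))$. Clipping at a fixed Euclidean or coordinate-wise threshold can lose $\sqrt D$ or $D$ in place of the logarithm. Our main result is a converse for the $\ell_1$-norm on large bounded-degree honest networks. Every link-wise defense with vanishing step sizes, bounded state disagreement and $M$ polynomial in $D$ loses a factor $\Omega(\log D)$, which is tight on expanders. Within this class, tolerating a constant Byzantine weight requires $M\ge\exp(D^{\Omega(1)})$, and $M\le5^D$ suffices on expanders.
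\end{abstract}

\section{INTRODUCTION}\label{sec1}
\IEEEPARstart{A}{gents} that share limited resources can coordinate through prices. Each agent buys what is best for it at its local price, moves the price according to its excess demand, and averages the result with its neighbors \cite{doan}. Wang, Ling and Tian \cite{wlt} observed that prices are also the right place to defend against Byzantine agents: honest allocations may differ, but honest prices should agree.

Many applications have a large number $D$ of resources, such as time slots, channels or machines. The demands then come with their own geometry. A vehicle that needs one unit of energy in some of $D$ time slots has a demand bounded in the $\ell_1$-norm, and the total mismatch between supply and demand is an $\ell_1$-norm too. In that norm, the constraint violation has a direct meaning: it counts how many agents' worth of resources have been misallocated. This paper asks how that count depends on $D$, and whether variables beyond the price can reduce it.

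\noindent\textbf{Byzantine-resilient Resource Allocation Algorithms.} The work of \cite{turan} uses robust mean estimation at a trusted coordinator. Without a coordinator, BREDA \cite{breda} filters an auxiliary variable that tracks the average allocation. The work of \cite{wlt} drops that variable and filters the prices by coordinate-wise trimmed mean (CTM), iterative outlier scissor (IOS) or self-centered clipping (SCC). Its analysis is Euclidean, and requires a contraction constant below $(1-\kappa)/(8\sqrt H)$ for $H$ honest agents. The work of \cite{online} treats time-varying costs and demands.

\noindent\textbf{Byzantine-resilient Aggregation.} Trimming is studied in \cite{sundaram,bridge,ios}, total variation penalties in \cite{benameur,peng}, and clipping in \cite{he,gaucherdual,gaucher}. In the Euclidean norm, \cite{gaucher} obtains a breakdown point within a factor of two of optimal over graphs with a given algebraic connectivity, with no dependence on the dimension. These guarantees are scalar, coordinate-wise or Euclidean. Converting them to the $\ell_1$-norm costs at least a factor $\sqrt D$, and Section \ref{sec6} shows that this loss is real for fixed-threshold clipping. A different approach relays individual messages over many paths on suitable networks \cite{upfal,bafna}. It requires knowledge of the topology, and its cost grows with the network size.

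\noindent\textbf{Geometry of Networks and Norms.} Logarithmic gaps between one commodity and many are classical in routing \cite{leighton,llr}. They are governed by Poincar\'e inequalities for vector-valued functions on graphs \cite{matousek}, and Naor \cite{naor} determined the worst case over $D$-dimensional norms. We show that such an inequality controls Byzantine damage. It does not by itself limit a defense with extra variables, since that defense may work in a larger space where the gap disappears. Ruling this out for messages of polynomial length is our main technical task.

\noindent\textbf{Our Contributions.} We study link-wise defenses (Definition \ref{def1}). On regular graphs of girth at least five, their aggregation steps include every anonymous, memoryless, translation-equivariant rule that averages exactly when nobody attacks. For convex problems with bounded demands and optimal prices, we make the following contributions.

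\noindent\textbf{C1)} For every norm, we give a defense that exchanges one $D$-dimensional vector per iteration. It tolerates a local Byzantine weight of order $(1-\kappa)/\log(2D)$, reaches dual consensus, and has an asymptotic error of order $\log(2D)/(1-\kappa)$ times the average Byzantine weight. With its best threshold and within its tolerance, its violation is optimal up to an absolute constant among consensus-keeping link-wise defenses with $M=D$. This holds for each connected network and each norm.

\noindent\textbf{C2)} For the $\ell_1$-norm and bounded-degree honest networks with at least $D^{1/4}$ agents, we prove that no consensus-keeping link-wise defense with polynomially many variables avoids the factor $\log D$. The lower bound comes from an attack that freezes all honest prices at a value independent of the demands.

\noindent\textbf{C3)} In the same setting, we prove that tolerating a constant Byzantine weight requires $\exp(D^{\Omega(1)})$ variables per agent. On expanders, $5^D$ variables suffice for every norm, and $D$ suffice for the Euclidean norm.

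To our knowledge, C2 and C3 are the first lower bounds that relate the accuracy of Byzantine-resilient resource allocation to the number of variables that the agents maintain.

\noindent\textbf{Paper Organization:} Section \ref{sec2} states the problem. Section \ref{sec3} introduces link-wise defenses, and Section \ref{sec4} develops the proposed one. Section \ref{sec5} gives the upper and lower bounds, which Section \ref{sec6} applies to two cases. Section \ref{sec7} concludes. The theorems are proved in the appendices.

\noindent\textbf{Notation:} $\|\cdot\|$ is an arbitrary norm on $\R^D$, with unit ball $\cU$ and dual norm $\|\cdot\|_*$. The $\ell_p$-norm is $\|\cdot\|_p$, the standard basis vectors are $e_c$, and $\Pi_{\mathcal S}$ is the Euclidean projection onto $\mathcal S$. A bar denotes the average over the honest agents. Logarithms are natural unless a base is shown.

\section{PROBLEM STATEMENT}\label{sec2}
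The agents communicate synchronously over an undirected graph, and $\cN_i$ is the set of neighbors of agent $i$. The honest agents form a set $\cH$ of size $H\ge2$, and the others form the Byzantine set $\mathcal B$. Honest agent $i$ has a cost function $f_i$ and a constraint set $C_i\subset\R^D$. As in \cite{wlt}, the honest agents aim to solve
\begin{align}\label{prob}
\begin{split}
\min_{\Theta}\quad& f(\Theta):=\frac1H\sum_{i\in\cH}f_i(\theta_i),\\
s.t.\quad&\frac1H\sum_{i\in\cH}\theta_i=s,\quad\theta_i\in C_i,\ \forall i\in\cH,
\end{split}
\end{align}
where $\Theta$ concatenates the allocations $\theta_i$ and $s\in\R^D$ is the supply per agent. The constraint violation of $\Theta$ is
\[
V(\Theta):=\|\bar\theta-s\|.
\]
Byzantine agents know all data and states, collude, and may send different messages to different neighbors.

The links have fixed weights $w_{ij}=w_{ji}>0$ with $\sum_{j\in\cN_i}w_{ij}\le1$ for $i\in\cH$. Let $\cE$ be the set of unordered links between honest agents. Define
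\begin{align*}
\delta_i&:=\sum_{j\in\cN_i\cap\mathcal B}w_{ij},&\delta&:=\max_{i\in\cH}\delta_i,\\
\bar\delta&:=\frac1H\sum_{i\in\cH}\delta_i,&\sigma&:=\max_{i\in\cH}\sum_{j\in\cN_i\cap\cH}w_{ij}.
\end{align*}
If the weights come from a doubly stochastic matrix on the whole network, then $\bar\delta\le|\mathcal B|/H$. Let $E\in\R^{H\times H}$ be the symmetric stochastic matrix whose off-diagonal entries are $w_{ij}$ on $\cE$ and zero elsewhere, and let $\kappa:=\|E-\frac1H\bm1\bm1^\top\|_2^2$.

\section{LINK-WISE DEFENSES}\label{sec3}
\subsection{Algorithm Class}
We allow an agent to hold more than a price. Its state may include, for example, checksums or trackers of chosen combinations of resources.

\begin{definition}\label{def1}
A \emph{link-wise defense} with $M\ge D$ variables consists of a matrix $T\in\R^{M\times D}$, an odd map $\phi:\R^M\to\R^M$, a map $P:\R^M\to\R^D$ that is continuous at $0$, and step sizes $\gamma^k\to0$. Starting from $y_i^0=0$, each honest agent runs
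\begin{align}
\lambda_i^k&=P(\gamma^ky_i^k),\label{u1}\\
\theta_i^k&\in\arg\min_{\theta\in C_i}\{f_i(\theta)+\ip{\lambda_i^k}{\theta}\},\label{u2}\\
y_i^{k+\frac12}&=y_i^k+T(\theta_i^k-s),\label{u3}\\
y_i^{k+1}&=y_i^{k+\frac12}+\sum_{j\in\cN_i}w_{ij}\,\phi\big(\check y_{ji}^{k+\frac12}-y_i^{k+\frac12}\big).\label{u4}
\end{align}
Here $\check y_{ji}^{k+\frac12}$ is the message from $j$ to $i$. It equals $y_j^{k+\frac12}$ if $j$ is honest, and is arbitrary otherwise.
\end{definition}

The map $\phi$ need not be continuous, monotone or efficiently computable. The design may depend on the network and the norm, but not on the private data $(f_i,C_i)$. Weighted averaging, SCC \cite{he} with a fixed threshold and the sign rule of \cite{peng} all have the form \eqref{u4}. The next proposition shows why this form is natural.

\begin{proposition}\label{prop1}
Let the network be $d$-regular with no cycle shorter than five. Suppose that every agent aggregates by $y_i\mapsto y_i+\Phi((y_j-y_i)_{j\in\cN_i})$, with the same function $\Phi$ that is symmetric in its $d$ arguments. Suppose that, without attackers, iterating this rule from any starting point drives all agents to their initial average. Then $\Phi(z_1,\dots,z_d)=\sum_j\varphi(z_j)$ for an odd map $\varphi$.

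\textbf{Proof}. A configuration and its successor have the same limit, so the increments of all agents sum to zero in every configuration. Hence $\Phi(0,\dots,0)=0$. Put $\varphi(z):=\Phi(z,0,\dots,0)$. If one agent holds $z$ and all others hold $0$, we get $\Phi(-z,\dots,-z)=-d\varphi(z)$.

Now let the neighbors of one agent hold $z_1,\dots,z_d$ and all others hold $0$. These neighbors are not adjacent and have no other common neighbor. Thus
\[
\Phi(z_1,\dots,z_d)+\sum_j\big[-d\varphi(z_j)+(d-1)\varphi(z_j)\big]=0,
\]
which is the claimed form. Setting all $z_j=-z$ shows that $\varphi$ is odd. \hfill$\blacksquare$
\end{proposition}

\subsection{Failure of Outlier Filters without Attacks}
CTM and IOS are not link-wise, and the price is a bias that remains when nobody attacks. The underlying mechanism was identified in \cite{sundaram}. We give two examples, both with $s=0$ and initial prices $0$.

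A rule with the contraction property of \cite[Definition 1]{wlt}, valid whichever single neighbor is Byzantine, must ignore one neighbor that deviates from an otherwise unanimous neighborhood. In a connected graph of maximum degree $\Delta$, a greedy choice gives a set with pairwise distances at least three that contains a fraction at least $1/(1+\Delta^2)$ of the agents. Give these agents the same fixed unit demand, and give the others the cost $\frac12\|\theta\|_2^2$ on $\cU$. The others never change their prices, so $V\ge1/(1+\Delta^2)$ forever.

With many resources, CTM fails on dense graphs too. Take $2D$ agents and the $\ell_1$-norm. Agent $c\le D$ has the fixed demand $e_c$, and the others are flexible as above. In each coordinate only one agent deviates, and it is trimmed. Hence $V=1/2$ forever.

\section{GEOMETRY-MATCHED DEFENSE}\label{sec4}
\subsection{Algorithm Development}
In \eqref{u4}, the term $w_{ij}\phi(\cdot)$ is a flow of excess demand over a link. Flows between honest agents cancel, so the attackers affect the honest average only through their own links. The range of $\phi$ must be large enough to carry the honest demands, but every vector in that range is also available to an attacker. We therefore give the range the shape of the demands:
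\begin{equation}\label{design}
T=I,\qquad\phi=\Pi_{\tau\cU},\qquad P=\Pi_{\cP}.
\end{equation}
Here $\tau$ is a threshold, $\cP:=\{\lambda:\|\lambda\|_*\le2\Omega\}$, and $\Omega$ bounds the optimal price. Algorithm \ref{alg} summarizes the method. It combines dual averaging \cite{nesterov} with the clipping and total variation ideas of \cite{benameur,peng,he,gaucherdual}, applied in a general norm.

\begin{algorithm}[t]
\caption{Geometry-matched defense}\label{alg}
\begin{algorithmic}
\STATE Initialization: $y_i^0=0$, and $\gamma^k=(k+1)^{-1/2}$.
\FOR{$k=0,1,\dots,K-1$}
\FOR{all honest agents $i\in\cH$}
\STATE Compute $\lambda_i^k=\Pi_{\cP}(\gamma^ky_i^k)$.
\STATE Compute $\theta_i^k\in\arg\min_{\theta\in C_i}\{f_i(\theta)+\ip{\lambda_i^k}{\theta}\}$.
\STATE Send $y_i^{k+\frac12}=y_i^k+\theta_i^k-s$ to the neighbors.
\STATE Aggregate by \eqref{u4} with $\phi=\Pi_{\tau\cU}$.
\ENDFOR
\ENDFOR
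\STATE Output: $\hat\theta_i^K=\frac1K\sum_{k<K}\theta_i^k$, concatenated in $\hat\Theta^K$.
\end{algorithmic}
\end{algorithm}

The right threshold is determined by one constant.

\begin{definition}\label{def2}
For vectors $z_i\in\R^D$, $i\in\cH$, let $\TV(z):=\sum_{\{i,j\}\in\cE}w_{ij}\|z_i-z_j\|_*$. The \emph{congestion constant} $\Gamma^*$ is the smallest number such that, for all $z$,
\begin{equation}\label{poincare}
\sum_{i\in\cH}\|z_i-\bar z\|_*\le\Gamma^*\,\TV(z).
\end{equation}
\end{definition}

The triangle inequality gives $\Gamma^*\ge1/\sigma\ge1$.

\subsection{A Defense with Auxiliary Variables}
Extra variables can remove the dependence on $D$. Let the rows of $T$ form a $\frac12$-net of the dual unit ball, in the dual norm. A volume comparison allows $M\le5^D$, and
\begin{equation}\label{net}
\tfrac12\|u\|\le\|Tu\|_\infty\le\|u\|,\quad\forall u\in\R^D.
\end{equation}
The \emph{lifted defense} runs Algorithm \ref{alg} in $(\R^M,\|\cdot\|_\infty)$, with constraint sets $TC_i$, costs $T\theta\mapsto f_i(\theta)$, supply $Ts$, and $2\Omega$ in place of $\Omega$. It is link-wise, with a price map given by $T^\top$ composed with a projection. In effect, it runs a scalar defense in every direction of the net. One may hope that a few well-chosen directions, or a cleverer $\phi$, would do as well. Theorem \ref{t2} shows that they cannot.

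\section{CONVERGENCE ANALYSIS AND LOWER BOUNDS}\label{sec5}
Our results rest on three assumptions.

\begin{assumption}\label{a1}
For each $i\in\cH$, the set $C_i$ is nonempty, compact and convex, and $f_i$ is convex and continuous on it. A known $R>0$ satisfies $\|\theta-s\|\le R$ for all $\theta\in C_i$.
\end{assumption}

\begin{assumption}\label{a2}
Problem \eqref{prob} has an optimal primal-dual pair $(\Theta^*,\lambda^*)$ with zero duality gap. A known $\Omega>0$ satisfies $\|\lambda^*\|_*\le\Omega$.
\end{assumption}

\begin{assumption}\label{a3}
The graph $(\cH,\cE)$ is connected and $\kappa<1$.
\end{assumption}

An \emph{instance} is a choice of $(f_i,C_i)_{i\in\cH}$ that satisfies Assumptions \ref{a1} and \ref{a2}. We do not use strong convexity of the negative dual function. That function is Lipschitz when the sets $C_i$ are compact, so it cannot be strongly convex on all of $\R^D$.

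A defense \emph{keeps consensus} on a given network with a given Byzantine set if, for every instance and every attack,
\[
\sup_k\max_{i,j\in\cH}\|y_i^k-y_j^k\|_2<\infty.
\]
The scaled states $\gamma^ky_i^k$ then agree up to $O(\gamma^k)$, which is the order of dual consensus obtained in \cite{wlt}.

\subsection{Convergence of the Geometry-matched Defense}
Let $t(D)$ be the least positive integer $t$ with $4D\kappa^t\le1$. Then
\[
t(D)\le1+\frac{\log(4D)}{1-\kappa}.
\]

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold. For every norm, $\Gamma^*\le96\,t(D)$, and for the $\ell_2$- and $\ell_\infty$-norms, $\Gamma^*\le96\,t(1)$. Take any $\Gamma\ge\Gamma^*$, suppose that $\delta\le1/(2\Gamma)$, and run Algorithm \ref{alg} with $\tau=4\Gamma R$. Put $\epsilon:=16\,\Gamma\bar\delta R$. Under every attack:\\
$a)$ the defense keeps consensus, and $\max_{i,j\in\cH}\|\lambda_i^k-\lambda_j^k\|_2\to0$;\\
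$b)$ the averaged allocation satisfies
\begin{align*}
V(\hat\Theta^K)&\le\epsilon+O(K^{-1/2}),\\
|f(\hat\Theta^K)-f(\Theta^*)|&\le\Omega\epsilon+O(K^{-1/2});
\end{align*}
$c)$ if each $f_i$ is $u_f$-strongly convex in the Euclidean norm, then
\[
\frac1H\|\hat\Theta^K-\Theta^*\|_2^2\le\frac{2\Omega\epsilon}{u_f}+O(K^{-1/2}).
\]
The hidden constants depend only on the normed space, $R$, $\Omega$, $\Gamma$ and, in $c)$, $u_f$.
\end{theorem}

For a given $\kappa$, neither the tolerance nor the bounds in $b)$ and $c)$ depend on $H$. The error is proportional to the actual average Byzantine weight, which the agents need not know. In particular, the algorithm is exact when there are no attackers.

\begin{corollary}\label{c1}
Let Assumptions \ref{a1}--\ref{a3} hold and $\delta\le1/(192\,t(1))$. For every norm and every $D$, the lifted defense with $\tau=384\,t(1)R$ keeps consensus, and $\limsup_KV(\hat\Theta^K)=O(\bar\delta R/(1-\kappa))$ with an absolute constant.

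\textbf{Proof}. By \eqref{net} and the Hahn--Banach theorem, $\lambda^*=T^\top\nu$ for some $\nu$ with $\|\nu\|_1\le2\Omega$. Thus the lifted problem satisfies Assumptions \ref{a1} and \ref{a2} with $R$ and $2\Omega$. Apply Theorem \ref{t1} for the $\ell_\infty$-norm, and then \eqref{net}. \hfill$\blacksquare$
\end{corollary}

\subsection{Lower Bounds for Link-wise Defenses}
We normalize $R=1$ from now on, and write
\[
\beta:=\bar\delta/\sigma
\]
for the Byzantine weight relative to the honest weight.

\begin{theorem}\label{t2}
Fix a weighted network and a Byzantine set that satisfy Assumption \ref{a3}. Consider any link-wise defense with $M$ variables that keeps consensus on it. In each case below, there are an instance with quadratic costs and an attack under which the allocations converge to a limit $\Theta^\infty$ with the stated violation.\\
$a)$ For any norm, if $M=D$, then
\[
V(\Theta^\infty)\ge\tfrac17\min\{1,\ \bar\delta\,\Gamma^*\}.
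\]
$b)$ Let the norm be $\|\cdot\|_1$, and let each honest agent have at most $\Delta\ge2$ honest neighbors. If $D\ge\Delta^{24}$, $H\ge D^{1/4}$ and $\beta\le1$, then for any $M\ge D$,
\begin{equation}\label{main}
V(\Theta^\infty)\ge\frac1{20}\min\Big\{1,\ \frac{\log D}{\log M}\Big(D^{\frac{\beta}{120\log\Delta}}-1\Big)\Big\}.
\end{equation}
\end{theorem}

Since the allocations converge, their time averages have the same limit. Part $a)$ shows that Theorem \ref{t1} with $\Gamma=\Gamma^*$ cannot be improved by more than an absolute constant when $M=D$, whatever the network and the norm. Part $b)$ holds for every placement of the attackers with $\beta\le1$, and has two consequences.

\begin{corollary}\label{c2}
Consider the setting of Theorem \ref{t2}$b)$ with $\Delta$ fixed, and link-wise defenses that keep consensus.\\
$a)$ Fix $a\ge1$ and $c>0$. Suppose that $1-\kappa\ge c\sigma$ and $\delta\le1/(192\,t(D))$. The best worst-case asymptotic violation over all defenses with $M\le D^a$ is of exact order
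\[
\min\Big\{1,\ \frac{\bar\delta\log D}{1-\kappa}\Big\},
\]
with constants that depend only on $a$, $c$ and $\Delta$. Algorithm \ref{alg} attains this order with $M=D$.\\
$b)$ For fixed $\beta>0$, a defense whose asymptotic violation is always below $1/20$ has $M\ge\exp(D^{\Omega(1)})$ as $D\to\infty$.

\textbf{Proof}. For $a)$, use Theorem \ref{t1}, and use $D^x-1\ge x\log D$ and $\beta\ge c\bar\delta/(1-\kappa)$ in \eqref{main}. For $b)$, \eqref{main} forces $\log M>(D^{\beta/(120\log\Delta)}-1)\log D$. \hfill$\blacksquare$
\end{corollary}

The work of \cite{wlt} prefers a single dual variable to an additional tracker partly for simplicity. Corollary \ref{c2} shows that, among link-wise defenses on expanders, this choice loses only a constant factor against any polynomial number of variables. Corollary \ref{c1} shows that some restriction on $M$ is necessary.

\begin{remark}
Theorem \ref{t2} is a lower bound for a class of algorithms. It does not cover relaying protocols \cite{upfal,bafna}, nonlinear encodings of the demand, constant step sizes, defenses that give up consensus, or filters that depend on the link, on its history or on the whole neighborhood. In particular, it does not cover BREDA or the adaptive clipping of \cite{gaucher}. We have not optimized the numerical constants.
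\end{remark}

\section{CASE STUDIES}\label{sec6}
\subsection{Case 1: Unit-budget Agents}
Let each agent spread at most one unit of excess demand over $D$ resources, as in vehicle charging or job assignment. The norm is $\|\cdot\|_1$. In Algorithm \ref{alg}, the projection onto $\tau\cU$ is a soft-thresholding step, and the projection onto $\cP$ caps each price.

Table \ref{tab} compares link-wise defenses on a bounded-degree honest expander, with $\sigma$ and $1-\kappa$ bounded below. The lower bounds are for defenses that keep consensus, and are understood up to truncation at a constant. The upper bounds hold under the conditions on $\delta$ in Theorem \ref{t1} and Corollary \ref{c1}. The first two rows hold for every fixed threshold, and are proved in Appendix \ref{appA}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{WORST-CASE $\ell_1$ VIOLATION IN CASE 1}\label{tab}
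\begin{tabular}{|l|c|c|}\hline
defense & $M$ & violation\\ \hline
coordinate-wise clipping or signs & $D$ & $\Omega(\bar\delta D)$\\ \hline
Euclidean clipping & $D$ & $\Omega(\bar\delta\sqrt D)$\\ \hline
Algorithm \ref{alg} & $D$ & $O(\bar\delta\log D)$\\ \hline
any link-wise defense & $D^{O(1)}$ & $\Omega(\bar\delta\log D)$\\ \hline
lifted defense & $\le5^D$ & $O(\bar\delta)$\\ \hline
\end{tabular}
\end{table}

Denser networks offer another way to remove the logarithm. If $\kappa\le D^{-c}$ for a fixed $c>0$, then $t(D)=O(1)$ and Algorithm \ref{alg} has an asymptotic error independent of $D$.

\subsection{Case 2: Multi-period Economic Dispatch}
Let each generator have a separate capacity limit in each of $D$ periods, and let the violation be the largest mismatch in any period. The norm is $\|\cdot\|_\infty$, and convex ramping constraints may couple the periods inside $C_i$. Algorithm \ref{alg} reduces to coordinate-wise clipping. By Theorem \ref{t1}, its tolerance and asymptotic error do not depend on $D$. Thus the worst rule of Case 1 is the right one here.

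\section{CONCLUSIONS AND FUTURE WORK}\label{sec7}
For link-wise defenses that keep consensus, the damage done by Byzantine agents depends on the geometry of the demands. Matching the filter to that geometry limits the loss to a factor $\log D$ for every norm. For unit-budget agents on bounded-degree networks, polynomially many auxiliary variables cannot remove this factor, and a constant tolerance requires $\exp(D^{\Omega(1)})$ of them.

Two questions remain. One is the exact number of variables needed for a constant tolerance, which we locate only between $\exp(D^{\Omega(1)})$ and $5^D$. The other is whether a similar lower bound holds for lightweight filters with memory.

\begin{appendices}
\section{Proof of Theorem \ref{t2}}\label{appA}
Fix a defense that keeps consensus. Let $\cA$ be the convex hull of $\phi(\R^M)$, which is symmetric because $\phi$ is odd. Define
\[
\Psi(z):=\sup_{\zeta\in\R^M}\ip{z}{\phi(\zeta)},\qquad L:=\sup\{\|\mu\|:T\mu\in\cA\}.
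\]
The function $\Psi$ is a seminorm on the subspace where it is finite. The number $L$ is the largest false demand that a link of unit weight can carry on average.

We may assume $\bar\delta>0$. (If $\bar\delta=0$, both bounds are zero and the instance $C_i=\{s\}$ suffices.) If $L=\infty$, Lemma \ref{freeze} gives $V(\Theta^\infty)\ge1/3$. So assume $L<\infty$, which implies that $T$ is injective. The bounds below show that $L>0$, and Lemma \ref{freeze} with $\|\mu\|\ge0.9L$ then yields
\begin{equation}\label{reduce}
V(\Theta^\infty)\ge0.3\min\{1,\bar\delta L\}.
\end{equation}
It remains to bound $L$ from below.

\subsection{Part $a$ of Theorem \ref{t2}}
Here $T$ is invertible, so $\Psi(z)\le L\|T^\top z\|_*$. Take any $p_i\in\R^D$ with $\sum_ip_i=0$, and unit vectors $u_i$ with $\ip{p_i}{u_i}=\|p_i\|_*$. Lemma \ref{cut} with $z_i=(T^\top)^{-1}p_i$ and $x_i=(u_i-\bar u)/2$ gives
\[
\frac12\sum_i\|p_i\|_*\le L\,\TV(p).
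\]
Thus $L\ge\Gamma^*/2$, and \eqref{reduce} proves the claim.

\subsection{Part $b$ of Theorem \ref{t2}}
Put $\ell:=\log_\Delta D\ge24$ and $n:=\lceil2\log M/\log D\rceil$. Since $M\ge D$, we have $n\le3\log M/\log D$. We will prove
\begin{equation}\label{goal}
2n\bar\delta L\ge e^{\beta\ell/120}-1.
\end{equation}
Together with \eqref{reduce}, this gives \eqref{main}.

\noindent\textbf{Step 1: Lifting the prices.} Let $\|\cdot\|_{\cA}$ be the gauge of $\cA$, a seminorm on $\operatorname{span}\cA$. By the definition of $L$, we have $\|\mu\|_1\le L\|T\mu\|_{\cA}$ whenever $T\mu\in\operatorname{span}\cA$.

Fix $p\in\{-1,1\}^D$ and consider the functional $T\mu\mapsto\ip p\mu$ on the range of $T$. By the Hahn--Banach theorem, its restriction to the intersection with $\operatorname{span}\cA$ extends to $\operatorname{span}\cA$ with the bound $L\|\cdot\|_{\cA}$. The two functionals agree where both are defined, so they have a common linear extension to $\R^M$. Hence there is $F(p)\in\R^M$ with
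\[
T^\top F(p)=p,\qquad\Psi(F(p))\le L.
\]
Lemma \ref{linear} now gives a set $I$ of $\lfloor D^{1/4}\rfloor$ resources and vectors $u_c$, $c\in I$, such that for all $a\in\R^I$,
\begin{equation}\label{lin}
T^\top u_c=e_c,\qquad\Psi\Big(\sum_{c\in I}a_cu_c\Big)\le2nL\|a\|_\infty.
\end{equation}
Call a linear combination \emph{bounded} if its coefficients lie in $[-1,1]$. We now find bounded combinations of the $u_c$ on which $\Psi$ is large.

\noindent\textbf{Step 2: Carrying honest demands.} Let $h\ge1$ be an integer with $q:=4\Delta^h\le D^{1/4}$. We claim that any $q$ of the vectors $u_c$ have a bounded combination $v$ with
\begin{equation}\label{base}
\Psi(v)\ge\frac h{2\sigma}.
\end{equation}
Relabel them as $u_1,\dots,u_q$, and take $c(i)$ and $a_i$ from Lemma \ref{test}. Put
\[
z_i=\sum_{c=1}^qa_i(c)u_c,\qquad x_i=\frac12\Big(e_{c(i)}-\frac1H\sum_je_{c(j)}\Big).
\]
Both families sum to zero, $\|x_i\|_1\le1$, and
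\[
\sum_i\ip{z_i}{Tx_i}=\frac12\sum_ia_i(c(i))\ge\frac{Hh}4.
\]
The honest links have total weight at most $\sigma H/2$. By Lemma \ref{cut}, some link has $\Psi(z_i-z_j)\ge h/(2\sigma)$. This difference is a bounded combination, which proves \eqref{base}.

Take $h=\lfloor\ell/4\rfloor-2$. Then $q\le\Delta^{h+2}\le D^{1/4}$ and $h\ge\ell/8$. By \eqref{lin} and \eqref{base},
\[
2n\bar\delta L\ge\beta\ell/16.
\]
Since $e^x-1\le2x$ on $[0,1]$, this proves \eqref{goal} when $\beta\ell\le24$.

\noindent\textbf{Step 3: Absorbing Byzantine flows.} Assume now that $\beta\ell>24$, and reset
\[
h=\lfloor3/\beta\rfloor+1,\qquad q=4\Delta^h,\qquad r=\lfloor\beta\ell/24\rfloor\ge1.
\]
Since $\beta\le1$, we have $q\le\Delta^{6/\beta}$, and so $q^r\le D^{1/4}$. We claim that any $v_1,\dots,v_q$ with $\nu\le\Psi(v_c)<\infty$, where $\nu>0$, have a bounded combination $v$ with $\Psi(v)\ge\frac32\nu$. The argument adapts the blocking method of James \cite{james}.

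Suppose not. Given $a\in\R^q$, keep one coordinate of largest magnitude and negate all others, obtaining $a'$. The triangle inequality gives
\[
\Psi\Big(\sum_ca_cv_c\Big)\ge2\nu\|a\|_\infty-\Psi\Big(\sum_ca'_cv_c\Big)\ge\frac\nu2\|a\|_\infty.
\]
Apply Lemma \ref{cut} with $x_i=0$ and $z_i=\sum_ca_i(c)v_c$, where $a_i$ comes from Lemma \ref{test}. We obtain
\[
H\bar\delta\cdot\frac\nu2\cdot\frac h2\le\frac{\sigma H}2\cdot\frac{3\nu}2.
\]
This says $h\le3/\beta$, a contradiction.

\noindent\textbf{Step 4: Iteration.} Split $q^r$ elements of $I$ into groups of size $q$. Step 2 gives $q^{r-1}$ bounded combinations with disjoint supports, each with $\Psi\ge h/(2\sigma)\ge3/(2\bar\delta)$. Group these again and apply Step 3, a total of $r-1$ times. The supports stay disjoint, so the final vector is still a bounded combination of the $u_c$. It has $\Psi\ge(3/2)^r/\bar\delta$. By \eqref{lin} and $r\ge\beta\ell/48$,
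\[
2n\bar\delta L\ge(3/2)^{\beta\ell/48}\ge e^{\beta\ell/120}.
\]
This proves \eqref{goal}. \hfill$\blacksquare$

\subsection{The Clipping Rules in Table \ref{tab}}
Let $T=I$, and let $\phi$ be Euclidean clipping, coordinate-wise clipping or the sign map, at level $\tau$. In each case $\Psi(e_1)=\tau$. Apply Lemma \ref{cut} with $z_i=x_i=e_1$ at one agent, $z_j=x_j=-e_1$ at another, and zero elsewhere. This gives $2\le2\sigma\tau$.

The set $\cA$ contains $\tau\bm1/\sqrt D$ in the first case and $\tau\bm1$ in the other two. For $\bar\delta>0$, Lemma \ref{freeze} therefore gives violations of at least $\frac13\min\{1,\beta\sqrt D\}$ and $\frac13\min\{1,\beta D\}$, respectively.

\subsection{Supporting Lemmas}
\begin{lemma}[Price-freezing attack]\label{freeze}
Let $\bar\delta>0$, $\mu\ne0$ and $T\mu\in\cA$. There are an instance with quadratic costs and an attack under which the allocations converge and $V(\Theta^\infty)\ge\frac13\min\{1,\bar\delta\|\mu\|\}$.

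\textbf{Proof}. Put $u:=\min\{1,\bar\delta\|\mu\|\}\,\mu/\|\mu\|$. We define two instances, one for each sign. In both, the same $H_1=\lfloor H/2\rfloor$ agents have fixed demands: $C_i=\{s+u\}$ in the first instance and $C_i=\{s-u\}$ in the second. The other honest agents have the segment $C_i=[s-u,s+u]$. All costs are $\frac\omega2\|\theta-s\|_2^2$. The flexible agents are at least as numerous as the fixed ones, so both instances are feasible. Their multipliers are $\pm\omega H_1u/(H-H_1)$, and Assumption \ref{a2} holds for small $\omega>0$.

In either instance, at each iteration,
\[
-\sum_iT(\theta_i^k-s)=H\bar\delta\,c^k\,T\mu\quad\text{for some }c^k\in[-1,1].
\]
Write $T\mu$ as a convex combination of finitely many values of $\phi$. Let $v_1,\dots,v_m$ list these values and their negatives, with $v_l=\phi(\zeta_l)$. Then $c^kT\mu=\sum_l\pi_l^kv_l$ for a probability vector $\pi^k$.

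The attackers keep a vector of debts in $\R^m$, initially zero. At iteration $k$ they add $\pi^k$ to it, choose a largest entry $l$, and subtract one from that entry. They then send $y_i^{k+\frac12}+\zeta_l$ to each honest neighbor $i$. The chosen entry is positive before the subtraction. Hence, after every iteration, all debts exceed $-1$ and they sum to zero. The debts are therefore bounded.

The flows on honest links cancel, and the attackers add $H\bar\delta v_l$ to $\sum_iy_i$. Thus $\sum_iy_i^k$ equals $-H\bar\delta$ times the combination of the $v_l$ weighted by the current debts, and is bounded. Since the defense keeps consensus, every $y_i^k$ is bounded. Therefore $\lambda_i^k\to P(0)$ in both instances.

The best responses are continuous in the price, so the flexible agents have the same limits in both instances. The two limits of $\bar\theta^k-s$ differ by $2H_1u/H$. One of them has norm at least $H_1\|u\|/H\ge\|u\|/3$. \hfill$\blacksquare$
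\end{lemma}

\begin{lemma}\label{cut}
Let $z_i\in\R^M$ satisfy $\Psi(z_i)<\infty$ and $\sum_iz_i=0$. Let $x_i\in\R^D$ satisfy $\|x_i\|\le1$ and $\sum_ix_i=0$. Then
\[
\sum_{i\in\cH}\big[\ip{z_i}{Tx_i}+\delta_i\Psi(z_i)\big]\le\sum_{\{i,j\}\in\cE}w_{ij}\Psi(z_i-z_j).
\]

\textbf{Proof}. The sets $C_i=\{s+x_i\}$ define an instance with $\lambda^*=0$. Fix vectors $\zeta_i$, and let every Byzantine neighbor of $i$ always send $y_i^{k+\frac12}+\zeta_i$. Because $\phi$ is odd, the quantity $\sum_i\ip{z_i}{y_i^k}$ increases at each iteration by at least
\[
\sum_i\ip{z_i}{Tx_i+\delta_i\phi(\zeta_i)}-\sum_{\{i,j\}\in\cE}w_{ij}\Psi(z_i-z_j).
\]
The quantity is bounded, since $\sum_iz_i=0$ and the defense keeps consensus. So the displayed constant is not positive. Take the supremum over each $\zeta_i$. \hfill$\blacksquare$
\end{lemma}

The next lemma uses distance functions, as in \cite{leighton,llr}.

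\begin{lemma}\label{test}
Let the honest graph have maximum degree at most $\Delta\ge2$, let $h\ge1$ be an integer, and let $q=4\Delta^h\le H$. There are labels $c(i)\in\{1,\dots,q\}$ and vectors $a_i\in\R^q$ such that $\sum_ia_i=0$, $a_i(c(i))\ge h/2$ for all $i\in\cH$, and $\|a_i-a_j\|_\infty\le1$ for all $\{i,j\}\in\cE$.

\textbf{Proof}. Partition $\cH$ into nonempty classes $\cH_1,\dots,\cH_q$ of size at most $2H/q$, and let $c(i)$ be the class of $i$. Put
\[
b_i(c):=\max\{0,h-\operatorname{dist}(i,\cH_c)\},\qquad a_i:=b_i-\bar b,
\]
with distances taken in the honest graph. At most $|\cH_c|\Delta^h\le H/2$ agents are within distance $h-1$ of $\cH_c$, so $\bar b(c)\le h/2$. Also $b_i(c(i))=h$, and distances change by at most one across a link. \hfill$\blacksquare$
\end{lemma}

The last lemma is the only place where $M$ enters. It replaces the arbitrary lifting $F$ by a linear one on a subset of the resources. The proof combines Pisier's use of Bernstein's inequality to bound Rademacher projections \cite{pisier} with a random restriction, as in \cite{lmn}. The restriction is what gives $\log M/\log D$ in place of $\log M$.

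\begin{lemma}\label{linear}
Let $M\ge D\ge16$, and let $\Psi$ be a seminorm on a subspace $Z\subseteq\R^M$. Let $F:\{-1,1\}^D\to Z$ satisfy $T^\top F(p)=p$ and $\Psi(F(p))\le L$. Then \eqref{lin} holds for some set $I$ of size $m=\lfloor D^{1/4}\rfloor$ and some $u_c\in Z$, with $n=\lceil2\log M/\log D\rceil$.

\textbf{Proof}. Expand $F(p)=\sum_S\hat F(S)\prod_{c\in S}p_c$ over the subsets $S$ of $\{1,\dots,D\}$. Put $u_c:=\hat F(\{c\})=\mathbb E[p_cF(p)]$, with $p$ uniform. Then $T^\top u_c=e_c$.

By John's theorem, applied to $Z$ modulo the kernel of $\Psi$, there is a Hilbertian seminorm between $\Psi$ and $\sqrt M\,\Psi$. Parseval's identity for that seminorm gives
\[
\sum_S\Psi(\hat F(S))^2\le ML^2.
\]
By the Cauchy--Schwarz inequality, $\sum_{|S|=j}\Psi(\hat F(S))\le D^{j/2}\sqrt ML$.

Choose $I$ uniformly among the sets of size $m$. It contains a given set of size $j$ with probability at most $(m/D)^j\le D^{-3j/4}$. Since $D^{-1/4}\le1/2$ and $D^{n/4}\ge\sqrt M$,
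\[
\mathbb E\sum_{S\subseteq I,\,|S|>n}\Psi(\hat F(S))\le\sqrt ML\sum_{j>n}D^{-j/4}\le L.
\]
Fix $I$ for which the sum on the left is at most $L$.

Let $a\in[-1,1]^I$ and $x\in[-1,1]$. Draw independent signs $p_c$ with mean $xa_c$ for $c\in I$ and mean zero otherwise. Then
\[
\mathbb EF(p)=\sum_{S\subseteq I}x^{|S|}\hat F(S)\prod_{c\in S}a_c,
\]
and this vector has $\Psi\le L$ by convexity. Delete the terms with $|S|>n$. What remains is a vector polynomial $G(x)$ of degree at most $n$, with $\Psi(G(x))\le2L$ on $[-1,1]$ and $G'(0)=\sum_{c\in I}a_cu_c$.

Bernstein's inequality states that a real polynomial $g$ of degree at most $n$ satisfies $|g'(0)|\le n\max_{[-1,1]}|g|$. Apply it to $G$ composed with each linear functional dominated by $\Psi$. This gives $\Psi(G'(0))\le2nL$. \hfill$\blacksquare$
\end{lemma}

\section{Proof of Theorem \ref{t1}}\label{appB}
The bounds on $\Gamma^*$ are Lemma \ref{gap} below. Choose $\eta\ge1$ such that $\eta^{-1}\|u\|_2\le\|u\|\le\eta\|u\|_2$ for all $u$. The same inequalities then hold for $\|\cdot\|_*$. Write $g_i^k:=\theta_i^k-s$, and let $b_i^k$ be the sum of the terms in \eqref{u4} that come from Byzantine neighbors. Then
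\[
\|g_i^k\|\le R\le\tau/4,\qquad\|b_i^k\|\le\delta_i\tau.
\]

\subsection{Part $a$ of Theorem \ref{t1}}
Let $x_i^k:=y_i^{k+\frac12}$. Then $x_i^{k+1}=x_i^k+v_i^k$, where
\[
v_i^k=g_i^{k+1}+b_i^k+\sum_{j\in\cN_i\cap\cH}w_{ij}\phi(x_j^k-x_i^k)
\]
and $\|v_i^k\|\le5\tau/4$. For $u\in\tau\cU$, the projection satisfies $\ip{z-\phi(z)}{u-\phi(z)}\le0$. Hence
\[
\ip z{\phi(z)}\ge\ip zu-\ip{\phi(z)}{u-\phi(z)}\ge\ip zu-\tfrac14\|u\|_2^2.
\]
Choosing $u$ to maximize $\ip zu$ gives
\begin{equation}\label{coercive}
\ip z{\phi(z)}\ge\tau\|z\|_*-\eta^2\tau^2/4.
\end{equation}

Define $W^k:=\sum_i\|x_i^k-\bar x^k\|_2^2$ and $S^k:=\sum_i\|x_i^k-\bar x^k\|_*$. Pair the two directions of each honest link. These links have total weight at most $H/2$, so \eqref{coercive} gives
\begin{align*}
\sum_i\ip{x_i^k-\bar x^k}{v_i^k}&\le(R+\delta\tau)S^k-\tau\TV(x^k)+\frac{H\eta^2\tau^2}8\\
&\le-RS^k+\frac{H\eta^2\tau^2}8.
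\end{align*}
The second inequality uses $\delta\tau\le2R$, and $\tau\TV(x^k)\ge4RS^k$ from \eqref{poincare}. Since $\sum_i\|v_i^k-\bar v^k\|_2^2\le\frac{25}{16}H\eta^2\tau^2$, we obtain
\begin{equation}\label{drift}
W^{k+1}\le W^k-2RS^k+2H\eta^2\tau^2.
\end{equation}

We have $S^k\ge\sqrt{W^k}/\eta$. So $W^k$ does not increase when $\sqrt{W^k}\ge H\eta^3\tau^2/R$, and it never increases by more than $2H\eta^2\tau^2$. Hence $W^k$ is bounded. As $y_i^k=x_i^k-g_i^k$, the defense keeps consensus. Projections are non-expansive and $\gamma^k\to0$, so the price differences tend to zero.

\subsection{Part $b$ of Theorem \ref{t1}}
\noindent\textbf{Bounding the disagreement:} Sum \eqref{drift} and use $W^0\le H\eta^2R^2$. This gives $\sum_{k<K}S^k\le3KH\eta^2\tau^2/(2R)$ for all $K\ge1$. Let
\[
d^k:=\frac1H\sum_i\|y_i^k-\bar y^k\|_2\le\frac{\eta S^k}H+2\eta R.
\]
Then $\sum_{k<K}d^k=O(K)$, with a constant independent of $H$. Since $\gamma^k$ decreases, summation by parts yields
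\begin{equation}\label{dis}
\sum_{k<K}\gamma^kd^k=O(\sqrt K).
\end{equation}

\noindent\textbf{Bounding the regret:} The flows on honest links cancel, so
\[
\bar y^{k+1}=\bar y^k+\bar g^k+\bar b^k,\qquad\|\bar b^k\|\le\bar\delta\tau.
\]
Define the virtual price $\lambda^k:=\Pi_{\cP}(\gamma^k\bar y^k)$. We use the standard dual averaging argument \cite{nesterov}. The function
\[
Q_k(y):=\max_{\lambda\in\cP}\Big\{\ip\lambda y-\frac{\|\lambda\|_2^2}{2\gamma^k}\Big\}
\]
has the $\gamma^k$-Lipschitz gradient $\Pi_{\cP}(\gamma^ky)$. Moreover, $Q_{k+1}\le Q_k$ and $Q_0(0)=0$. Hence
\[
Q_{k+1}(\bar y^{k+1})\le Q_k(\bar y^k)+\ip{\lambda^k}{\bar g^k+\bar b^k}+\frac{\gamma^k}2\|\bar g^k+\bar b^k\|_2^2.
\]
Sum over $k<K$, and bound $Q_K(\bar y^K)$ below by the value at any $\lambda\in\cP$. Since $\|\lambda-\lambda^k\|_*\le4\Omega$ and $4\bar\delta\tau=\epsilon$, we obtain, uniformly in $\lambda\in\cP$,
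\begin{equation}\label{regret}
\sum_{k<K}\ip{\lambda-\lambda^k}{\bar g^k}\le K\Omega\epsilon+O(\sqrt K).
\end{equation}

\noindent\textbf{Bounding the cost and the violation:} By \eqref{u2},
\[
f_i(\theta_i^k)-f_i(\theta_i^*)+\ip{\lambda_i^k}{\theta_i^k-\theta_i^*}\le0.
\]
Replace $\lambda_i^k$ by $\lambda^k$, using $\|\lambda_i^k-\lambda^k\|_2\le\gamma^k\|y_i^k-\bar y^k\|_2$, and average over $i$. This gives
\[
f(\Theta^k)-f(\Theta^*)+\ip{\lambda^k}{\bar g^k}\le2\eta R\gamma^kd^k.
\]
Sum over $k<K$, add \eqref{regret}, and use \eqref{dis} and the convexity of $f$. Maximizing over $\lambda\in\cP$, we get
\begin{equation}\label{saddle}
f(\hat\Theta^K)-f(\Theta^*)+2\Omega V(\hat\Theta^K)\le\Omega\epsilon+O(K^{-1/2}).
\end{equation}
Assumption \ref{a2} gives $f(\hat\Theta^K)-f(\Theta^*)\ge-\Omega V(\hat\Theta^K)$. Together with \eqref{saddle}, this proves both bounds.

\subsection{Part $c$ of Theorem \ref{t1}}
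The Lagrangian $f(\Theta)+\ip{\lambda^*}{\bar\theta-s}$ is $(u_f/H)$-strongly convex, and $\Theta^*$ minimizes it over the product of the sets $C_i$. Therefore
\[
\frac{u_f}{2H}\|\hat\Theta^K-\Theta^*\|_2^2\le f(\hat\Theta^K)-f(\Theta^*)+\Omega V(\hat\Theta^K).
\]
The claim follows from \eqref{saddle}. \hfill$\blacksquare$

\subsection{Supporting Lemma}
The following estimate is a form of Naor's average John theorem \cite{naor}, and we do not claim it as new. We include a short proof for completeness. It passes between first and second moments by a Mazur-type map, as in \cite{matousek,delaat}.

\begin{lemma}\label{gap}
Under Assumption \ref{a3}, $\Gamma^*\le96\,t(D)$ for every norm, and $\Gamma^*\le96\,t(1)$ for the $\ell_2$- and $\ell_\infty$-norms.

\textbf{Proof}. Put $\psi(a):=a/\|a\|_*^{1/2}$ and $\psi(0):=0$. For $\|a\|_*\ge\|b\|_*$ and $a\ne0$,
\begin{align*}
\|\psi(a)-\psi(b)\|_*&\le\frac{\|a-b\|_*}{\|a\|_*^{1/2}}+\|a\|_*^{1/2}-\|b\|_*^{1/2}\\
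&\le(\sqrt2+1)\|a-b\|_*^{1/2}.
\end{align*}
Thus $\|\psi(a)-\psi(b)\|_*^2\le6\|a-b\|_*$ for all $a$ and $b$.

Fix vectors $z_i$. The continuous field $c\mapsto\sum_i\psi(c-z_i)$ points outward on every sufficiently large Euclidean sphere. By Brouwer's theorem, it vanishes at some $c$. Put $u_i:=\psi(z_i-c)$, so that $\sum_iu_i=0$. Write $[u]^2:=\sum_i\|u_i\|_*^2$ and $t=t(D)$.

By John's theorem, $\|\cdot\|_*$ is within a factor $\sqrt D$ of a Euclidean norm. In that norm, $E^t$ contracts families with sum zero by the factor $\kappa^{t/2}$. Hence $[E^tu]\le\sqrt{D\kappa^t}\,[u]\le[u]/2$, and so $[u]\le2[u-E^tu]$. By Jensen's inequality,
\begin{align*}
\sum_i\|z_i-c\|_*=[u]^2&\le4\sum_{i,j}(E^t)_{ij}\|u_i-u_j\|_*^2\\
&\le24\sum_{i,j}(E^t)_{ij}\|z_i-z_j\|_*\\
&\le24t\sum_{i,j}E_{ij}\|z_i-z_j\|_*=48t\,\TV(z).
\end{align*}
The last inequality is the triangle inequality along a $t$-step random walk started from the uniform distribution, which is stationary. Finally, $\sum_i\|z_i-\bar z\|_*\le2\sum_i\|z_i-c\|_*$.

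For the $\ell_2$-norm, the factor $\sqrt D$ is not needed. For the $\ell_\infty$-norm, the dual norm is $\|\cdot\|_1$, and we sum the scalar inequality over the coordinates. \hfill$\blacksquare$
\end{lemma}
\end{appendices}

\end{document}
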